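# SEGMENTATION WITH THREE LABELS CAN REMAIN SLOW AND HARD UNDER A SMALL CONSTANT RATE OF PIXEL NOISE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the Potts segmentation energy on the $N\times N$ grid, with $L\ge3$ labels and a data weight $h=2/w$, where $w$ is any positive integer. The pixels of the image are corrupted independently, at a rate below a constant $p_0(L,w)$. We construct images for which, with high probability over the noise and at every sufficiently low temperature $1/\beta$, the Swendsen-Wang and Metropolis dynamics both have spectral gap at most $\exp(-c\beta N/(\log N)^{\alpha})$. The resulting lower bound on their critical constants is optimal up to the logarithmic factor. Under the same assumptions, and unless NP = RP, no polynomial time algorithm can, for every clean image, sample the Gibbs law of its noisy version or minimize its energy within $N^{2-\varepsilon}$.

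## INTRODUCTION

In the Markov field approach to segmentation, a labelling of the pixels is obtained by minimizing an energy or by sampling the associated Gibbs law. The dynamics of Swendsen and Wang (1987) relabels whole regions at once, and was expected to do this faster than Metropolis. Gaudron (1997) expressed the low temperature rates of the two dynamics through two critical constants $m$ and $\overline m$, and compared them experimentally on the energies

$$U(\sigma)=\sum_{\langle i,j\rangle}\delta_{\sigma_i\ne\sigma_j}+h\sum_{i\in S}\delta_{\sigma_i\neq R_i},$$

where

- $S=\{1,\dots,N\}^2$ is the set of pixels, and $\langle i,j\rangle$ runs over the nearest neighbor bonds;
- $\sigma\in\{1,\dots,L\}^S$ is a labelling;
- $R$ is a preliminary classification of the pixels, in practice a noisy version of a clean image $I$;
- $h>0$ is the weight of the data.

Like Gray (1994), she found the Swendsen-Wang dynamics disappointing, and she suggested mixed strategies. Behind this comparison lies a more basic question: does any method segment noisy images quickly?

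For two labels the minimum is found by a minimum cut (Greig *et al.* (1989)). For three labels or more, minimization and approximate sampling of Potts models with site dependent data are NP-hard in the worst case (Boykov *et al.* (2001), Goldberg and Jerrum (2007)). These results do not settle the question, since a constant rate of noise damages a fixed proportion of the gadgets of a reduction. The relevant setting is the smoothed one of Spielman and Teng (2004): $I$ is arbitrary, and the algorithm only has to succeed on most noisy versions of $I$.

In two dimensions there are reasons to expect that noise helps. It acts as a random field, and arbitrarily weak random fields round first order transitions (Aizenman and Wehr (1990)). For the Ising model in an i.i.d. Gaussian field, correlations decay exponentially at every temperature (Ding and Xia (2021), Aizenman *et al.* (2020)), and the single site dynamics therefore mixes in polynomial time (El Alaoui *et al.* (2023)). For Potts models with added Gaussian fields, even on an inhomogeneous background, boundary conditions have a vanishing effect on the proportions of the labels (Dario *et al.* (2024)).

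We show that, with three labels, a small constant rate of pixel noise does not remove the difficulty. Let $L\ge3$ and $h=2/w$ with $w$ a positive integer; this includes the values $0.05$, $0.1$, $0.5$, $1$ and $2$ used by Gaudron. Let the noise rate be at most $p_0$ and the inverse temperature at least $\beta_0$, two constants which depend only on $L$ and $w$.

Theorem 5.1 gives images whose noisy versions have, with high probability, a relaxation time at least $\exp(c\beta N/(\log N)^\alpha)$ for both dynamics and for their mixtures. Hence $m$ and $\overline m$ are at least $cN/(\log N)^\alpha$, while they never exceed $2N+6$.

Theorem 6.1 concerns all algorithms. Unless NP = RP, none of them runs in polynomial time and, for every $I$, samples the Gibbs law of most noisy versions of $I$, or minimizes their energy within $N^{2-\varepsilon}$. This holds even if the algorithm is given $I$.

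The images are artificial. They draw an error correcting structure which repairs the effect of a corrupted pixel and also hides the stored information from it, so that the noise exerts no net force on this information. The principle is not new. The closest work is that of Balasubramanian *et al.* (2026), who refine a repetition code hierarchically until its codewords are locally indistinguishable, and obtain a two-dimensional classical spin model which is stable thermally and under perturbations. Fault tolerance is also used by Crosson *et al.* (2010) for classical spin systems at positive temperature, and by Harley *et al.* (2025) to prove hardness for injective tensor network states. Our contribution is to obtain such a structure inside the fixed ferromagnetic energy $U$, to make it resist corruptions whose effect on the Boltzmann weights is exponentially large in $\beta$, and to deduce the two theorems.

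Several tools are borrowed. Section 2 combines concatenation (Aharonov and Ben-Or (1997)), the code of Steane (1996) and the resharing of Ben-Or *et al.* (1988). The gadgets of Section 3 are in the spirit of Barahona (1982). The islands of Section 4 come from Gács (1986) and Durand *et al.* (2012), and they are counted in the manner of Fröhlich and Spencer (1982).

## 1. DESCRIPTION OF THE NOISE AND OF THE DYNAMICS

NOTATION 1.1. The integers $L\ge3$ and $w\ge1$ are fixed, and $h=2/w$. Constants depend only on $L$ and $w$ unless otherwise stated. The Gibbs law $P_\beta$ is proportional to $e^{-\beta U}$. A bond is *broken* if its two ends have different labels. We call $R_i$ the *color* of the pixel $i$, to distinguish it from its label $\sigma_i$.

DEFINITION 1.2. A *noise of rate $p$* is a random set $W\subset S$ which contains each pixel independently with probability $p$. A *noisy version* of $I$ is any image $R$ equal to $I$ outside $W$. The noise is *uniform* if the pixels of $W$ receive independent colors, each uniform among the $L-1$ wrong ones.

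For uniform noise, $P_\beta$ is the posterior law under a Potts prior when $\beta h=\log((L-1)(1-p)/p)$. Our results cover this choice of $\beta$ for all small $p>0$.

DEFINITION 1.3. A step of the *Metropolis dynamics* proposes a uniform label at a uniform pixel, and accepts it with probability $e^{-\beta(\Delta U)^+}$.

The *Swendsen-Wang dynamics* acts on a labelling together with a set of cut bonds, which contains the broken ones. It makes one of two moves, each with probability $1/2$.

- It redraws the cut bonds: each unbroken bond is cut independently with probability $e^{-\beta}$.
- It relabels independently the connected components of the uncut bonds. A uniform label is proposed for each component and accepted with probability $e^{-\beta\Delta^+}$, where $\Delta$ is the change in the data term.

This is the version of Gaudron (1997). Our proofs also apply to the usual chain on labellings, which makes the two moves in turn, and to the variants in which each component draws its label from its conditional law.

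All these chains are reversible, and the labelling has law $P_\beta$ at equilibrium. If $\lambda_2(\beta)$ is the second eigenvalue and $\mathcal D$ the Dirichlet form, then

$$1-\lambda_2(\beta)\le \mathcal D(f)/\mathrm{Var}(f)\tag{1.1}$$

for every non constant $f$. The critical constants $m$ (Metropolis) and $\overline m$ (Swendsen-Wang) are the limits of $-\beta^{-1}\log(1-\lambda_2(\beta))$ as $\beta\to\infty$ (Gaudron (1997), Section 2).

LEMMA 1.4. *Let $f$ be a function of the labelling with values in $\{0,1\}$. For the Swendsen-Wang dynamics,*

$$\mathcal D(f)\le\sum_{C,\,a\ne b}\ \sum_{\sigma:\ \sigma=a\text{ on }C}P_\beta(\sigma)\,e^{-\beta(\mathrm{cut}(\sigma)+\Delta^+)}\,\delta_{f(\sigma)\neq f(\sigma')}.$$

*Here $C$ runs over the connected sets of pixels, $\sigma'$ is obtained from $\sigma$ by giving the label $b$ to $C$, $\Delta$ is the resulting change in the data term, and $\mathrm{cut}(\sigma)$ is the number of bonds between $C$ and its complement which are unbroken in $\sigma$.*

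*Proof.* Only the second move changes $f$. Given the cut bonds, the components have independent labels, and the move is a product of commuting self-adjoint contractions $K_C$. The inequality $1-xy\le(1-x)+(1-y)$, valid for $x,y\le1$, gives $\mathrm{Id}-\prod K_C\le\sum(\mathrm{Id}-K_C)$. Given $\sigma$, the set $C$ is a component with probability at most $e^{-\beta\,\mathrm{cut}(\sigma)}$, and $K_C$ takes $a$ to $b$ with probability at most $e^{-\beta\Delta^+}$. $\square$

## 2. NETWORKS OF LINEAR CONSTRAINTS

DEFINITION 2.1. We call *cells* the points of $\mathbb Z^2$, with the $\ell^\infty$ distance. A *network* consists of a finite set of edges of $\mathbb Z^2$, called *legs*, and, for each cell $c$, of a linear subspace $\mathcal L_c$ of $\mathbb F_2^{\{\text{legs of }c\}}$. An assignment of bits to the legs *satisfies* $c$ if its restriction belongs to $\mathcal L_c$. Some cells with one leg and no constraint are distinguished and called *ports*.

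The legs of a set of cells are those with at least one end in the set. Its *outer* legs have exactly one end in it. We write $d(T)=1+\operatorname{diam}T$.

DEFINITION 2.2. Let $T\subset B$ be sets of cells such that no leg of $T$ is an outer leg of $B$. We say that $B$ *screens* $T$ if, for every assignment $u$ satisfying $B\setminus T$, there is an assignment $v$ which satisfies all of $B$, vanishes on the legs of $T$, and equals $u$ on the outer legs of $B$.

Then $B$ also screens every subset of $T$. Moreover, extend $u-v$ by zero outside the legs of $B$, and call the result $\bar u$. Then

$$\begin{gathered}\bar u=u\text{ on the legs of }T,\qquad \bar u\text{ satisfies every cell outside }T,\\ \bar u=0\text{ on the legs of every cell outside }B.\end{gathered}\tag{2.1}$$

We now build networks in which sets of all sizes, up to a prescribed scale, are screened. Let $H\subset\mathbb F_2^7$ be the Hamming code, spanned by the seven lines of the Fano plane, and let $\pi(y)=\sum_iy_i$. The all-ones vector belongs to $H$. Any two points are avoided by some line. Two lines meet in an odd number of points, so that

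$$\langle g,y\rangle=\pi(y)\quad\text{for every line }g\text{ and every }y\in H.\tag{2.2}$$

DEFINITION 2.3. The *refinement* of a network replaces each cell by a $Q\times Q$ array of cells, and each leg $e$ by seven legs carrying bits $y^e_1,\dots,y^e_7$. The array is a drawing of a graph of *nodes* and *wires*.

If $c$ is not a port, the wires are $x^e_i$, $z^e_{ij}$ and $y^e_j$, where $e$ is a leg of $c$ and $1\le i,j\le7$. The nodes are:

- for each $i$, a central node of index $i$, imposing $(x_i^e)_e\in\mathcal L_c$;
- for each $e$ and $i$, a row node of index $i$, imposing $z^e_{i\cdot}\in H$ and $\pi(z^e_{i\cdot})=x^e_i$;
- for each $e$ and $j$, a column node of index $j$, imposing $z^e_{\cdot j}\in H$ and $\pi(z^e_{\cdot j})=y^e_j$.

If $c$ is a port, a single node imposes $y\in H$ and sends $\pi(y)$ along a wire to a port placed at the center of the array. If $c$ has no leg, the array has no leg.

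A node is drawn as a rectangle of cells, in which the variables are copied along rows and each equation is summed along a column. A wire is drawn as a path of cells, and a cell where two wires cross transmits both bits. The wires $y^e_j$ leave each side at seven standard positions.

There are finitely many kinds of cells. We can therefore fix an odd $Q$ and space the drawings so that every $2\times2$ square of cells of a refined network meets at most two objects, an object being a node or a wire.

LEMMA 2.4. (a) *If $c$ is not a port, the words $(y^e)$ extend to an assignment satisfying the array of $c$ if and only if $y^e\in H$ for every $e$ and $(\pi(y^e))_e\in\mathcal L_c$.*

(b) *Let $B$ be a $4\times4$ square of arrays, none of which replaces a port. Then $B$ screens every $2\times2$ square $T$ of cells contained in its four central arrays.*

*Proof.* (a) If the nodes are satisfied, $y^e$ is the sum of the rows of $z^e$. Hence $y^e\in H$ and $\pi(y^e)=\sum_ix_i^e$, which gives the condition. Conversely, take $x^e_i=\pi(y^e)$ and $z^e_{ij}=y^e_j$.

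(b) Mark each node which meets $T$. For each wire which meets $T$, mark one of its end nodes lying in a central array. At most two nodes are marked, so some line $g$ avoids their indices.

Let $u$ satisfy $B\setminus T$. Give each wire the value that $u$ has where this wire enters an unmarked node, and any value if both its ends are marked. These values satisfy all unmarked nodes, and in particular all nodes with an index in $g$. By (2.2), in every array of $B$,

$$s_e:=\langle g,y^e\rangle=\sum_{i,j}g_ig_jz^e_{ij}=\langle g,x^e\rangle ,$$

and therefore $(s_e)_e=\sum_ig_i(x^e_i)_e\in\mathcal L_c$. The twelve peripheral arrays contain no marked node. Thus on the outer legs of $B$ we have $y^e\in H$ and $\pi(y^e)=s_e$.

Define $v$ in the central arrays by $x^e=y^e=s_eg$ and $z^e_{ij}=s_eg_ig_j$. This satisfies all their nodes and vanishes on every wire of a marked node. Fill the marked nodes with zeros, so that $v$ vanishes on the legs of $T$. Complete $v$ in the peripheral arrays by (a), using the words of $u$ on the outer legs of $B$ and the words $s_eg$ elsewhere. $\square$

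NOTATION 2.5. Given a network $\mathcal N_0$, let $\mathcal N_k$ be its $k$-th refinement, $k\ge1$. A *$j$-block* is a square of $Q^j\times Q^j$ cells of $\mathcal N_k$ which replaces one cell of $\mathcal N_{k-j}$. We put

$$K=4Q^2,\qquad D=Q^{k-1},\qquad \alpha=\log_2(K+2).$$

Let $H_0=\mathbb F_2$ and $\pi_0=\mathrm{Id}$. Let $H_{j+1}$ be the set of $(y_1,\dots,y_7)\in H_j^7$ such that $(\pi_jy_i)_i\in H$, and let $\pi_{j+1}(y)=\sum_i\pi_jy_i$.

PROPOSITION 2.6. (a) *Words $(y^e)$ on the sides of the $j$-block of a cell $c$ extend to an assignment satisfying this block if and only if $y^e\in H_j$ for every $e$ and $(\pi_jy^e)_e\in\mathcal L_c$. If $c$ is a port, the port at the center of the block then carries the bit $\pi_j(y)$.*

(b) *If $d(T)\le D$ and $T$ is at distance greater than $Kd(T)$ from the ports, then $T$ is screened by a set whose cells are all within distance $Kd(T)$ of $T$.*

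*Proof.* (a) A $(j+1)$-block is an array of $j$-blocks. By induction, $\pi_j$ maps its solutions to solutions of the array, and every solution of the array can be lifted with any choice of preimages on the legs. We conclude by Lemma 2.4(a) and the definition of the array of a port.

(b) Let $j\le k-1$ be the least integer with $d(T)\le Q^j$. Then $T$ lies in a $2\times2$ square $\widehat T$ of $j$-blocks, which lies in the central part of a $4\times4$ square $B$ of $(j+1)$-blocks. All cells of $B$ are within distance $4Q^{j+1}\le Kd(T)$ of $T$, so $B$ contains no port.

Let $u$ satisfy $B\setminus\widehat T$. Applying $\pi_j$ on the sides of the $j$-blocks of $B\setminus\widehat T$ gives an assignment of $\mathcal N_{k-j}$ to which Lemma 2.4(b) applies. Lift the resulting solution by (a). We choose the words of $u$ on the outer legs of $B$, and zero on all legs of $\widehat T$. This shows that $B$ screens $\widehat T$, and hence $T$. $\square$

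## 3. THE IMAGE OF A NETWORK

A *type* is a set of sides of a square, together with a non empty relation $\mathcal L$ between bits attached to these sides. The *ground states* of a square image are the minimizers of $U$ on this square alone.

PROPOSITION 3.1. *There are an integer $\ell$ and, for each type, an $\ell\times\ell$ image with colors in $\{1,2,3\}$, called a tile, with the following properties.*

(i) *In a ground state the border has label $1$, except possibly for the $w$ middle pixels of each side of the type. These are all labelled $1$ (bit $0$) or all labelled $2$ (bit $1$).*

(ii) *The number of ground states with given bits is a constant $\kappa\ge1$ on $\mathcal L$, and is $0$ outside $\mathcal L$.*

(iii) *Distinct ground states have distinct sets of broken bonds.*

*Proof.* In the first two steps we take $w=1$, so that $h=2$.

*Step 1: pictures.* A *picture* has a background of color $1$, on which are drawn lattice paths of color $2$, called *threads*. A thread may end at the middle of a side of the picture. We also use three elements.

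- A *junction* is a pixel of color $3$ at which four threads end.
- A *stop of color $a$*, $a\in\{1,2,3\}$, is a $3\times3$ square of color $a$. A thread ends against the middle of one of its sides.
- A *twist* consists of six consecutive pixels of a straight thread, which are given the color $3$. The first three of them are lined on both sides by $3\times3$ squares of color $2$.

Threads, bends, elements and the border are kept far apart, except where they are meant to meet. Pixels other than thread pixels and junctions are called *fixed*.

Call a neighbor of a fixed pixel *foreign* if it is not a fixed pixel of the same color. Each fixed pixel has at most two foreign neighbors, and each monochromatic component of fixed pixels contains a pixel with at most one.

Suppose that the set $A$ of fixed pixels whose label differs from their color is not empty, and reset these labels. The data term decreases by $2|A|$, and at most $2|A|$ bonds become broken. If $A$ is a union of components, fewer than $2|A|$ become broken. Otherwise a bond inside a component is repaired. In both cases the energy decreases, so fixed pixels keep their color in every ground state.

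A thread pixel of color $b$ has two lateral fixed neighbors, its *banks*, of a common color $a\neq b$. Its data term and its two lateral bonds contribute $2$ if its label is $a$ or $b$, and $4$ otherwise.

The pair $(a,b)$ is constant along stretches of at least two pixels. Consider, inside a stretch, a maximal run of labels other than $a$ and $b$. If it has two pixels or more, relabelling it by $a$ gains at least $4$ and loses at most $2$. If it has one pixel, copying the label of a neighbor in the stretch is also a strict gain. Hence only the labels $a$ and $b$ occur in ground states.

The ground states are therefore the labellings of this kind which minimize the *cost*. The cost is the number of broken bonds along the threads, including the bonds to junctions and stops, plus $2$ for each junction not labelled $3$.

Outside the twists, a thread pixel carries the bit $0$ if its label is $1$, and the bit $1$ if its label is $2$. The least costs are as follows.

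- A junction whose neighbors carry $x_1,\dots,x_4$ costs $2+\min_{z\in\{0,1\}}\sum_i|x_i-z|$. Indeed the label $3$ costs $4$ and is never better. We may thus compute least costs as if the junction carried a bit $z$.
- A thread from a bit $z$ to a stop of color $1$, $2$ or $3$ costs $z$, $1-z$ or $1$ respectively.
- A twisted thread from $x$ to $y$ costs $2-x(1-y)$. Indeed its successive stretches allow the labels $\{1,2\}$, $\{2,3\}$, $\{3,1\}$, $\{1,2\}$. One broken bond suffices to go from label $2$ to label $1$, and the three other cases need exactly two.

*Step 2: gadgets.* A *gadget* is a part of a picture with some open thread ends on its outer face. Its *relation* is the set of values of the bits of these ends in its labellings of least cost.

Suppose that gadgets are joined by untwisted *connecting threads*, and that their relations can be satisfied simultaneously. Then a labelling has least cost if and only if it has least cost in each gadget and all connecting threads are unbroken.

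A junction has the relation of equality. Stops of color $1$, $2$ and $3$ have the relations $x=0$, $x=1$ and no constraint. Unused branches of junctions are closed by stops of color $3$.

Join a junction $z$ to an end $x$, to a stop of color $1$, and by a twist directed from $z$ to an end $y$. Up to a constant the cost is $|x-z|+zy$, so the relation is $\neg(x\wedge y)$.

Similarly, join an end $x$ by a twist to a junction $z$, which is joined to an end $y$ and to a stop of color $2$. Up to a constant the cost is $(1-x)(1-z)+|z-y|$, so the relation is $x\vee y$.

These two gadgets, placed in parallel between two junctions, form a gadget NEQ with relation $x\ne y$. When $x=y$, its cost exceeds the minimum by exactly $1$, since costs are integers and one may break the last bond of a thread.

Next join three junctions $z_1,z_2,z_3$ in a triangle by three copies of NEQ, and give each an outer end $x_i$. Up to a constant, the cost is $\sum_i|x_i-z_i|$ plus the number of equal pairs among the $z_i$. The relation is thus that the $x_i$ are not all equal.

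Finally, $g=\neg(a\wedge b)$ holds if and only if $a,b,g$ are not all equal, $a\vee g$ holds and $b\vee g$ holds. This conjunction is planar with $a,b,g$ on the outer face, and gives a gadget NAND. We fix one drawing of NEQ and one of NAND.

*Step 3: general $w$.* Consider a picture assembled from copies of these two drawings, junctions and stops, whose relations can be satisfied simultaneously. The threads which reach the border count as connecting threads. Magnify each pixel into a $w\times w$ square. Let $U$ be the energy of the magnified picture with $h=2/w$, and $U_0$ that of the original with $h=2$.

For $\xi\in\{0,\dots,w-1\}^2$ put $\sigma^\xi_i=\sigma_{wi+\xi}$, coordinates being counted from $0$. A bond of $\sigma^\xi$ corresponds to a *segment* of $w$ bonds of $\sigma$, and each bond of $\sigma$ lies in at most $w$ segments. Hence

$$\sum_\xi U_0(\sigma^\xi)\le w\,U(\sigma),$$

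with equality for magnified labellings. It follows that $\sigma$ is a ground state if and only if:

1. every $\sigma^\xi$ is a ground state;
2. a segment contains one broken bond if its ends have different labels, and none otherwise;
3. every broken bond lies in $w$ segments.

Assume 1 and 2. Fixed squares keep their color. A connecting thread carries a single bit $s(\xi)$ in each $\sigma^\xi$. Look at a straight portion of it, say a horizontal one. Its horizontal segments are unbroken, so $s$ does not depend on $\xi_1$. If $s(\xi)=0$, the vertical segments to both banks are unbroken, so $s$ vanishes for every $\xi_2$. Thus $s$ is constant.

This proves (i). It also makes condition 3 automatic, because a bond lying in fewer than $w$ segments is inside a square of the border.

Given the bits of the connecting threads, conditions 1 and 2 determine $\sigma$ outside the copies of NEQ and NAND, and bear separately on these copies. The number of ground states is therefore a product of positive *multiplicities*, one for each copy, which depend only on its kind and on the bits at its ends.

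By condition 2, the broken bonds of $\sigma$ determine those of each $\sigma^\xi$, and these determine $\sigma^\xi$. Indeed a thread pixel has the label of its banks or its own color, according as its lateral bonds are unbroken or broken. A junction has the label of a neighbor to which it is joined by an unbroken bond, and the label $3$ if there is none. This proves (iii).

*Step 4: equal multiplicities.* Two copies of NEQ in parallel, in opposite directions, form a negation with constant multiplicity. Suppose that a gadget with one end has multiplicities $(\mu_0,\mu_1)$. If we attach it through this negation to an end $x$ of another gadget, the multiplicities of the latter are multiplied by a constant times $\mu_{1-x}$.

Let $n_{ab}$ be the multiplicities of NAND. Forcing one input to $0$ and leaving the output unconstrained gives one-ended gadgets with multiplicities $(n_{00},n_{10})$ and $(n_{00},n_{01})$. Attach them to $a$ and $b$ respectively. The inputs $00$, $10$ and $01$ now have a common multiplicity $n'$, and $11$ has some multiplicity $n''$.

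Forcing $b=1$ in this new gate and leaving $a$ unconstrained gives a gadget with the single end $g$ and multiplicities $(n'',n')$. Attaching it to the output of the new gate makes all four multiplicities equal.

*Step 5: tiles.* Every Boolean function is computed by a planar circuit of NAND gates, since a crossing is simulated by three exclusive ors, each made of four NAND gates (Goldschlager (1977)). Compute the indicator of $\mathcal L$ with the gates of Step 4, and end the output at a stop of color $2$. The inputs determine all other bits, which gives (ii). There are finitely many types, so these circuits can be drawn in squares of a common size. For the type with no side we take the background alone. $\square$

DEFINITION 3.2. The *image of a network* is obtained by choosing a square of cells which contains all the legs, and placing in each cell the tile of its type. A port may be left *free*, with relation $\{0,1\}$, or be *forced* to a given bit.

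To obtain a prescribed side $N$, we may add a last row and a last column of background tiles with sides less than $2\ell$. Each tile has at most $4\ell^2$ pixels.

## 4. THE GIBBS LAW OF A NOISY IMAGE

In this section $I$ is the image of a network $\mathcal N_k$, with $\nu$ cells and a set $\mathcal P$ of $q\ge1$ ports, and $R$ is a noisy version of $I$. We assume that

$$D^{1/\alpha}\ge\log\nu.\tag{4.1}$$

An assignment satisfies a forced port if it gives it the forced bit. We denote by $V$ the vector space of the assignments which satisfy all cells other than the ports.

NOTATION 4.1. Let $U_c$ be the energy of the tile $c$ alone, with the data $R$. Let $U_c^*$ be its minimum for the data $I$, and $\kappa_c$ the constant of Proposition 3.1. Let $b_c(\sigma)$ be the number of broken bonds between $c$ and the other tiles. Put

$$\omega_c(\sigma)=\kappa_c^{-1}\exp\Big(-\beta\big[U_c(\sigma)-U_c^*+\tfrac12b_c(\sigma)-h|W\cap c|\big]\Big).$$

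Then $P_\beta=Z^{-1}\prod_c\omega_c$, where $Z=\sum_\sigma\prod_c\omega_c(\sigma)$.

Let $\gamma_c(\sigma)=\kappa_c^{-1}$ if $\sigma$ is a ground state of the clean tile $c$ and $b_c(\sigma)=0$, and let $\gamma_c(\sigma)=0$ otherwise. Put $\rho_c=\omega_c-\gamma_c$ and $\theta=1/(2w)$. Since energies are multiples of $1/w$,

$$0\le\rho_c\le\eta_c,\qquad\text{where }\ \eta_c=\begin{cases}e^{-\theta\beta}&\text{if }W\cap c=\emptyset,\\ e^{16\ell^2\beta}&\text{otherwise.}\end{cases}$$

In the second case we say that $c$ is *noisy*.

The *bit of a port* in $\sigma$ is $1$ if a chosen middle pixel of the side carrying its leg has label $2$, and $0$ otherwise. For an event $E$ which depends only on these bits, and a set $F$ of cells of the image, put

$$Z_F(E)=\sum_{\sigma\in E}\ \prod_{c\in F}\rho_c(\sigma)\prod_{c\notin F}\gamma_c(\sigma).$$

Thus $Z\,P_\beta(E)=\sum_FZ_F(E)$. We omit $E$ when it is the sure event.

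Let $V_F$ be the set of assignments which satisfy the cells outside $F$. Sum first over the tiles outside $F$. By Proposition 3.1(i) and (ii),

$$Z_F(E)=\sum_{u\in V_F}\Psi_{F,E}(u).\tag{4.2}$$

Here $\Psi_{F,E}(u)=0$ unless $u$ vanishes on the legs with both ends in $F$. In that case $\Psi_{F,E}(u)$ is the sum of $1_E\prod_{c\in F}\rho_c$ over the labellings of the tiles of $F$, where each side between $F$ and its complement carries, on both of its faces, the pattern prescribed by $u$. The bits of the ports outside $F$ are read from $u$.

Dropping the constraint of one cell multiplies the number of solutions of a homogeneous linear system by at most $16$. Hence $|V_F|\le16^{|F|}|V|$, and

$$Z_F(E)\le|V|\prod_{c\in F}(C_1\eta_c),\qquad C_1=16L^{4\ell^2}.\tag{4.3}$$

DEFINITION 4.2. Let $\mathcal P'\supset\mathcal P$ be a set of cells. Relative to $\mathcal P'$, an *island* of $F$ is a non empty set $T\subset F$ such that

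$$d(T)\le D\quad\text{and}\quad\operatorname{dist}\big(T,(F\setminus T)\cup\mathcal P'\big)>Kd(T).$$

A set with no island is *reduced*. Removing islands from $F$ one after another, until none is left, gives the *core* $F^*$. When $\mathcal P'$ is not mentioned, it equals $\mathcal P$.

If an island $T$ of $F$ meets a subset $A$ of $F$, then $T\cap A$ is an island of $A$. So $F^*$ is the largest reduced subset of $F$. In particular it does not depend on the order of the removals, and it increases with $F$.

The next lemma says that an island contributes a factor which is independent of the rest of the image, however large the weights of its noisy cells may be.

LEMMA 4.3. *If $T$ is an island of $F$, then $Z_F(E)=\tau(T)Z_{F\setminus T}(E)$. The number $\tau(T)\ge0$ depends only on the network, on $T$ and on $(\rho_c)_{c\in T}$. Moreover, if $V_F$ is not empty, neither is $V_{F\setminus T}$.*

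*Proof.* Fix a set $B$ which screens $T$, as in Proposition 2.6(b). It meets neither $F'=F\setminus T$ nor $\mathcal P$.

Let $\mathcal A$ be the space of the restrictions, to the legs of $T$, of the assignments satisfying $B\setminus T$. For each $x\in\mathcal A$ choose an extension $\bar x$ as in (2.1). Let $V^0$ be the set of elements of $V_{F'}$ which vanish on the legs of $T$.

The map $(x,v)\mapsto\bar x+v$ is a bijection from $\mathcal A\times V^0$ onto $V_F$, which proves the last assertion. Furthermore, $\bar x+v$ belongs to $V_{F'}$ if and only if $x$ satisfies $T$.

Since $T$ is not adjacent to $F'$, we have $\Psi_{F,E}=\Psi_T\Psi_{F',E}$. The first factor depends only on the legs of $T$. The second depends only on the legs of $F'\cup\mathcal P$, where $\bar x$ vanishes. With $Y=\sum_{v\in V^0}\Psi_{F',E}(v)$, formula (4.2) gives

$$Z_F(E)=Y\sum_{x\in\mathcal A}\Psi_T(x),\qquad Z_{F'}(E)=Y\cdot\#\{x\in\mathcal A:\ x\text{ satisfies }T\}.$$

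The last number is at least $1$, since $x=0$ satisfies $T$. $\square$

For a set $G$ with empty core, let $\tau(G)$ be the product of the factors $\tau(T)$ along a sequence of removals. It does not depend on the sequence, because with free ports it equals $Z_G/Z_\emptyset$. Put

$$\Xi=\sum_{G:\ G^*=\emptyset}\tau(G).$$

If $F$ has core $A$ relative to $\mathcal P'$, the same removals empty $G=F\setminus A$, and $Z_F(E)=\tau(G)Z_A(E)$. Therefore

$$\sum_{F:\ F^*=A}Z_F(E)\le\Xi\,Z_A(E).\tag{4.4}$$

Conversely, let $A_0\subset\mathcal P$. A set $G$ with empty core avoids $\mathcal P$, and its successive islands can also be removed from $G\cup A_0$. Therefore

$$Z\,P_\beta(E)\ge\Xi\,Z_{A_0}(E).\tag{4.5}$$

The factor $\Xi$ contains the effect of almost all the noise, and it will cancel. It remains to count the reduced sets.

LEMMA 4.4. *There is an absolute constant $\varepsilon_0>0$ such that, relative to any $\mathcal P'$:*

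(a) $\sum_{A\text{ reduced}}\varepsilon_0^{|A|}\le2^{|\mathcal P'|+2}$;

(b) *if $A$ is reduced, $x\in A$, and $s$ is a positive integer with $s^\alpha\le D$, then within distance $Ks^{\alpha+1}$ of $x$ there is a point of $\mathcal P'$, or there are at least $s$ points of $A$.*

*Proof.* We build a forest on $A\cup\mathcal P'$, starting from groups of one point. A group $T$ is *active* if it avoids $\mathcal P'$ and $d(T)\le D$.

As long as possible, select an active group $T$ of least cardinality. It is not an island, so it can be joined to another group $T'$ by a link of length at most $Kd(T)$. Merge these two groups. If $T'$ is inactive, so is the union.

By induction, every active group, and every union of two active groups formed in this way, satisfies $d(\cdot)\le|\cdot|^\alpha$. Indeed, when $|T'|\ge|T|$,

$$d(T\cup T')\le d(T')+(K+1)d(T)\le|T'|^\alpha+(2^\alpha-1)|T|^\alpha\le(|T|+|T'|)^\alpha .$$

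At the end, each tree therefore contains exactly one point of $\mathcal P'$, or contains none and has more than $D^{1/\alpha}$ points.

For (b), run this construction with $s^\alpha$ in place of $D$; the set $A$ is still reduced. All links have length at most $Ks^\alpha$, and it suffices to explore the tree of $x$ up to $s$ links from $x$.

For (a), put $A'=A\setminus\mathcal P'$. The selected groups which contain a given point have sizes which at least double each time. Hence

$$\sum_{T\text{ selected}}\log|T|=\sum_{x\in A'}\ \sum_{T\ni x}\frac{\log|T|}{|T|}\le2|A'|.$$

The link of $T$ has length at most $K|T|^\alpha$, and there are at most $|A'|$ links. With $C_0=(Ke^{2\alpha})^3$ we obtain

$$\varepsilon_0^{|A'|}\le(C_0\varepsilon_0)^{|A'|}\prod_{\text{links}}(\text{length})^{-3}.$$

There are at most $4^t$ rooted plane trees with $t$ links, and $\sum_{z\ne0}|z|_\infty^{-3}<15$. So the sum of $\prod(\text{length})^{-3}$ over the trees with $t$ links and a given root is at most $60^t$.

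Choose $\varepsilon_0$ with $60C_0\varepsilon_0=e^{-2}$. Each point of $\mathcal P'$, which may or may not belong to $A$, contributes a factor at most $(1+\varepsilon_0)\sum_{t\ge0}e^{-2t}\le2$. By (4.1), the other trees have total weight at most $\frac{\nu}{60}\sum_{s>\log\nu}e^{-2s}\le1$. Collections of such trees thus contribute a factor at most $e$. $\square$

PROPOSITION 4.5. *There are constants $p_0,\beta_0>0$ with the following property. If $p\le p_0$, there is an event $\Omega$, depending only on $W$ and of probability at least $1-8\nu4^{-q}$, on which, for every $\beta\ge\beta_0$ and every cell $x$ of the image,*

$$\sum_A\ \prod_{c\in A}\big(2^{4\ell^2}C_1\eta_c\big)\le e^{-\theta\beta q/10}.\tag{4.6}$$

*The sum runs over the sets $A$ with $|A|\ge q/4$ which are reduced relative to $\mathcal P\cup\{x\}$. These include the ones which are reduced relative to $\mathcal P$.*

*Proof.* Let $\delta=\theta/(64\ell^2)$. Let $\Omega$ be the event that, for every $x$, each of these sets $A$ has at most $\delta|A|$ noisy cells. A given $A$ fails with probability at most $(2(4\ell^2p)^\delta)^{|A|}$.

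Choose $p_0$ so that $2(4\ell^2p_0)^\delta\le2^{-12}\varepsilon_0$. By Lemma 4.4(a), the complement of $\Omega$ has probability at most $\nu\,2^{-3q}\,2^{q+3}$.

On $\Omega$ we have $\prod_{c\in A}\eta_c\le e^{-\theta\beta|A|/2}$. For large $\beta$, Lemma 4.4(a) then bounds the sum in (4.6) by

$$2^{q+3}\big(2^{4\ell^2}C_1\varepsilon_0^{-1}e^{-\theta\beta/2}\big)^{q/4}.$$

This is at most $e^{-\theta\beta q/10}$ when $\beta$ exceeds a constant $\beta_0$. $\square$

We take $\beta_0$ large enough that also $\beta_0\ge\log L$ and $\theta\beta_0\ge40\log2$.

## 5. CONVERGENCE RATE TOWARDS EQUILIBRIUM

THEOREM 5.1. *Let $L\ge3$ and $h=2/w$, with $w$ a positive integer. There is $c_0>0$ such that, for every large $N$, some $N\times N$ image $I$ has the following property. If $p\le p_0$, then with probability at least $1-\exp(-c_0N/(\log N)^\alpha)$ over $W$, for every noisy version of $I$ and every $\beta\ge\beta_0$, the Metropolis and Swendsen-Wang dynamics both satisfy*

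$$1-\lambda_2(\beta)\le\exp\Big(-\frac{c_0\,\beta N}{(\log N)^\alpha}\Big).$$

*On the same event, both critical constants $m$ and $\overline m$ lie between $c_0N/(\log N)^\alpha$ and $2N+6$.*

*Proof.* Let $\mathcal N_0$ be an $M\times M$ grid of cells, joined by all their common edges, in which every cell imposes that its legs be equal. Attach a free port below each column, so that $q=M$.

Let $k$ be the least integer with $Q^{(k-1)/\alpha}\ge2\log N$. Let $M$ be the largest integer with $\ell((M+1)Q^k+1)\le N$, and let $I$ be the image of $\mathcal N_k$. Then (4.1) holds, and $M$ is at least a constant times $N/(\log N)^\alpha$. We work on the event $\Omega$.

Let $y(\sigma)$ be the sum of the bits of the ports, and let $f$ be the indicator of $\{y>M/2\}$. In an element of $V$ all ports carry the same bit, and both values are equally frequent. By (4.5) with $A_0=\emptyset$, each value of $f$ has probability at least $\Xi|V|/(2Z)$. Hence

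$$\mathrm{Var}(f)\ge\frac{\Xi|V|}{4Z}.\tag{5.1}$$

Let $E_s=\{|y-M/2|\le s\}$. We claim that

$$Z_A(E_s)=0\quad\text{if }|A|<M/4\text{ and }s\le M/4.\tag{5.2}$$

Indeed $A$ meets fewer than $M/4$ of the $k$-blocks. So it misses a whole row of the grid, and more than $3M/4$ of the columns together with their ports. By Proposition 2.6(a), these ports carry the same bit in every element of $V_A$.

*Metropolis.* A step can change $f$ only from a labelling in $E_1$. By (4.4), (5.2), (4.3) and (4.6),

$$\mathcal D(f)\le P_\beta(E_1)\le Z^{-1}\Xi|V|\,e^{-\theta\beta M/10}.$$

*Swendsen-Wang.* Fix $C$, $a$ and $b$ as in Lemma 1.4, and let $X$ be the connected set of cells whose tiles meet $C$. For $c\in X$, let $\mathrm{cut}_c$ and $\Delta_c$ be the contributions to $\mathrm{cut}$ and $\Delta$ of the bonds and pixels inside the tile $c$. Then

$$\mathrm{cut}+\Delta^+\ge\sum_{c\in X}\big(\mathrm{cut}_c+\tfrac12\Delta_c\big).$$

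For $c\in X$ define

$$\rho'_c(\sigma)=\omega_c(\sigma)\,e^{-\beta(\mathrm{cut}_c(\sigma)+\Delta_c/2)}\ \delta_{\sigma=a\text{ on }C\cap c}.$$

We show that $\rho_c'\le\eta_c$. We have $U_c(\sigma)+\mathrm{cut}_c(\sigma)+\Delta_c=U_c(\sigma')+\mathrm{cut}_c(\sigma')$, and therefore

$$U_c(\sigma)+\mathrm{cut}_c(\sigma)+\tfrac12\Delta_c=\tfrac12\big[U_c(\sigma)+U_c(\sigma')+\mathrm{cut}_c(\sigma)+\mathrm{cut}_c(\sigma')\big].$$

If $c$ is noisy, the right side is at least $U_c^*-h|W\cap c|$, which suffices. If $c$ is not noisy, it is at least $U_c^*+\theta$, unless $\sigma$ and $\sigma'$ are both ground states of the tile and both cuts vanish. But they would then be distinct ground states with the same broken bonds, contrary to Proposition 3.1(iii).

If $f(\sigma)\ne f(\sigma')$, then $\sigma\in E_{|X|}$. Expand $\omega_c=\gamma_c+\rho_c$ for $c\notin X$. The term $(C,a,b)$ of Lemma 1.4 is then at most

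$$Z^{-1}\sum_{F\supset X}Z'_F(E_{|X|}),$$

where $Z'$ is defined with $\rho'_c$ in place of $\rho_c$ on $X$. Like $\rho_c$, the function $\rho'_c$ is non negative, is bounded by $\eta_c$, and depends only on the tile $c$ and the adjacent pixels. So (4.2), (4.3), Lemma 4.3 and (5.2) hold for $Z'$.

Choose $x\in X$, and take cores relative to $\mathcal P\cup\{x\}$. An island which meets the connected set $X$ would contain it, and hence contain $x$, which is impossible. Thus the core of $F$ contains $X$, and the factors $\tau(T)$ of the removed islands are unchanged. As in (4.4), the term is at most

$$Z^{-1}\Xi\sum_{A\supset X}Z'_A(E_{|X|}),$$

where $A$ is reduced relative to $\mathcal P\cup\{x\}$. Since $|X|\le|A|$, only the sets with $|A|\ge M/4$ contribute, by (5.2).

Given $x$ and $A$, there are at most $L^22^{4\ell^2|A|}$ triples $(C,a,b)$ with $X\subset A$. Summing with (4.3) and (4.6) gives

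$$\mathcal D(f)\le Z^{-1}\Xi|V|\,\nu L^2e^{-\theta\beta M/10}.$$

By (1.1) and (5.1), both dynamics satisfy $1-\lambda_2(\beta)\le4N^2L^2e^{-\theta\beta M/10}$. This is the announced bound. Since $\Omega$ does not depend on $\beta$, letting $\beta\to\infty$ gives the lower bound on $m$ and $\overline m$.

The upper bound holds for every image. By Gaudron (1997), formula (2.2) and its Metropolis analogue, it suffices to join any two labellings $\sigma$ and $\sigma'$ by a path of energy at most $U(\sigma)+U(\sigma')-\min U+2N+6$. For Swendsen-Wang, the energy counts all the cut bonds.

Overwrite $\sigma$ by $\sigma'$ pixel by pixel, row after row. An intermediate labelling $\zeta$ and the complementary hybrid $\zeta'$ satisfy $U(\zeta)+U(\zeta')\le U(\sigma)+U(\sigma')+2N+2$, and $U(\zeta')\ge\min U$. The Swendsen-Wang dynamics can change a single pixel by cutting at most four more bonds. $\square$

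The same function $f$ serves for both dynamics. The bound on the gap therefore also holds for any mixed strategy which chooses at random, with fixed probabilities, between a Metropolis step and a step of the usual Swendsen-Wang chain.

## 6. COMPARISON WITH OTHER ALGORITHMS

We use the following theorem of Håstad (2001). For every $\varepsilon_1\in(0,1/4)$, given a system of linear equations over $\mathbb F_2$ with three variables in each equation, it is NP-hard to distinguish between two cases: some assignment satisfies a proportion at least $1-\varepsilon_1$ of the equations, or none satisfies more than $1/2+\varepsilon_1$.

THEOREM 6.1. *Let $L\ge3$ and $h=2/w$, with $w$ a positive integer. Fix a rational $p\le p_0$, $\beta\ge\beta_0$ and $\varepsilon>0$. Consider a randomized polynomial time algorithm which receives an $N\times N$ image $I$ and a version $R$ of $I$ with uniform noise of rate $p$, and returns a labelling $\sigma$. Suppose that it has one of the following two properties.*

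(a) *For every $N$ and $I$, with probability at least $1/2$ over the noise and the algorithm, $U(\sigma)\le\min U+N^{2-\varepsilon}$.*

(b) *For every $N$ and $I$, with probability at least $1/2$ over the noise, the law of $\sigma$ given $R$ is within total variation distance $1/2$ of $P_\beta$.*

*Then* NP = RP.

*Proof.* Let $\varepsilon_1=\theta/(200\ell^2)$, and take a system of $r$ equations as in Håstad's theorem. By repeating the equations we may assume that $r$ is large.

*The image.* Build an array of cells with one row for each variable and one column for each equation. A cell copies the variable horizontally, and adds it to the vertical leg when it occurs in the equation. Below each column place a port, forced to the right-hand side of the equation. With a margin of empty cells, this fits in a square of side $3r+3$.

Let $\mathcal N_0$ consist of $t\times t$ such squares, where $t=r^J$ and $J$ is a fixed integer with $J\varepsilon>2\alpha+3$. Let $k$ be the least integer with $Q^{k-1}\ge2Kr^{\alpha+1}$, and let $I$ be the image of $\mathcal N_k$.

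Then $q=t^2r$ and $r^J\le N=O(tr^{\alpha+2})$, so $I$ is computed in polynomial time. For large $r$, condition (4.1) holds, the probability of $\Omega$ tends to $1$, and

$$\theta q/20>N^{2-\varepsilon}.\tag{6.1}$$

For a labelling $\sigma$, put $F(\sigma)=\{c:\gamma_c(\sigma)=0\}$ and $s(\sigma)=|F(\sigma)^*|$. This number depends only on $I$ and $\sigma$. It is computed in polynomial time, because an island of $F$ is the intersection of $F$ with a rectangle.

*Second case of Håstad's theorem.* We show that $s(\sigma)\ge q/4$ for every $\sigma$. The bits read from $\sigma$ give an element of $V_{F(\sigma)}$. By Lemma 4.3, some assignment satisfies all cells outside $A=F(\sigma)^*$.

Consider one copy of the system. Suppose first that $A$ has a point in a $k$-block of the array of this copy. This point is at distance greater than $Q^k/2>Kr^{\alpha+1}$ from all ports. By Lemma 4.4(b), the square of the copy contains at least $r$ points of $A$.

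Otherwise, Proposition 2.6(a) gives values of the variables which satisfy every equation whose port lies in a $k$-block disjoint from $A$. So $A$ meets at least $(1/2-\varepsilon_1)r\ge r/4$ of the $k$-blocks of the ports of this copy. Summing over the copies gives $|A|\ge q/4$.

*First case of Håstad's theorem.* Some element of $V$ violates only a set $A_0$ of at most $\varepsilon_1q$ ports. At least $2^{-q}|V|$ elements of $V$ have the same bits at the ports as this one.

For each $c\in A_0$, take a labelling of the tile whose border shows the wrong bit, and such that $b_c=0$. For this labelling $\rho_c=\omega_c\ge L^{-\ell^2}e^{-4\ell^2\beta}\ge e^{-5\ell^2\beta}$. By (4.2) and (4.5),

$$Z\ge\Xi|V|\,2^{-q}e^{-5\ell^2\beta\varepsilon_1q}\ge\Xi|V|\,e^{-\theta\beta q/20}.$$

A labelling $\sigma$ contributes to $Z_F$ only if $F\supset F(\sigma)$, and then $|F^*|\ge s(\sigma)$. On $\Omega$, it follows from (4.4), (4.3) and (4.6) that

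$$P_\beta(s\ge q/4)\le Z^{-1}\Xi|V|\,e^{-\theta\beta q/10}\le e^{-\theta\beta q/20}.\tag{6.2}$$

This holds at every inverse temperature above $\beta_0$. Now $P_\beta(\sigma)\ge L^{-N^2}e^{-\beta(U(\sigma)-\min U)}$. Letting the inverse temperature tend to infinity in (6.2), we obtain on $\Omega$

$$s(\sigma)\ge q/4\ \Longrightarrow\ U(\sigma)\ge\min U+\theta q/20.\tag{6.3}$$

*The test.* Construct $I$, draw the noise, run the algorithm, and accept if $s(\sigma)<q/4$. In the second case the test never accepts. In the first case it accepts with probability at least $1/2-o(1)$ under (a), by (6.1) and (6.3), and at least $1/4-o(1)$ under (b), by (6.2). An NP-hard problem is thus decided in randomized polynomial time with one-sided error. $\square$

Part (a) is sharp in two respects. For $L=2$ the exact minimum is computable in polynomial time. For any fixed $L$, an error $O(N^2/\log N)$ is achievable in polynomial time: cut $S$ into strips of width $\log N$, and minimize in each strip by dynamic programming.

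## 7. CONCLUSION

For $L\ge3$ and $h=2/w$, a small constant rate of pixel noise leaves the segmentation problem almost as difficult as in the worst case. The critical constants of both dynamics can remain within a logarithmic power of their largest possible order, and mixing the two kinds of moves does not help. Unless NP = RP, no other polynomial time method succeeds on the noisy versions of all images. Under that assumption, a guarantee of efficiency in this regime must therefore use a hypothesis on the clean image, and cannot rest on the noise alone.

Our images are specially constructed, and the constants $p_0$ and $1/\beta_0$ are very small. The results say nothing about natural images or about images drawn from the Potts prior. The proof also uses that most pixels are left exactly unchanged, and that $h$ has the form $2/w$. We do not know whether the theorems hold for every $h<4$, or when each data term receives a Gaussian perturbation whose size is independent of $\beta$.
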